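# Ancestry trees of particle filters: general resampling schemes and unbounded state spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tree of surviving paths of a particle filter with $N$ particles and horizon $T$. For every exchangeable unbiased resampling scheme, the paths merge within $O(N)$ generations on average and the tree has $T+O(N\log N)$ nodes. Both orders are optimal. The assumptions allow unbounded state spaces and cover every non-degenerate stationary scalar linear-Gaussian model. Some condition on the transition is necessary: with a bounded likelihood and multinomial resampling, merging can take $N^{13/6-\eta}$ generations, for any $\eta>0$.

## 1 Introduction

A state-space model has a hidden chain on a space $\mathcal X$, with $X_0\sim\mu$ and transition density $f(x'\mid x)$ relative to a $\sigma$-finite measure, and observations $Y_t\sim g(\cdot\mid X_t)$. Fix $y_{1:T}$. Put $G_0=1$ and $G_t(x)=c_t\,g(y_t\mid x)$, where the constants $c_t>0$ can be chosen freely. The bootstrap filter (Gordon et al. 1993) with $N\ge2$ particles draws $x_0^{1:N}$ independently from $\mu$ and repeats the following for $t=1,\dots,T$.

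1. Compute normalised weights $w_{t-1}^j\propto G_{t-1}(x_{t-1}^j)$.
2. Draw ancestor indices $a_t^{1:N}$ from a resampling scheme.
3. Draw $x_t^i\sim f(\cdot\mid x_{t-1}^{a_t^i})$, independently over $i$.

Let $S_T=\{1,\dots,N\}$ and $S_{t-1}=\{a_t^i:i\in S_t\}$. The particles indexed by these sets form the ancestry tree, and we call its $N$ paths branches. With $K_k=|S_{T-k}|$, the distance to the most recent common ancestor and the number of nodes are
$$d_T=\#\{0\le k<T:K_k>1\},\qquad n_T=\sum_{k=0}^TK_k .$$

Jacob, Murray and Rubenthaler (2015), hereafter JMR, state that $\mathbb E[d_T]\le\Delta_1N\log N$ and $\mathbb E[n_T]\le T+\Delta_2N\log N$ for multinomial resampling when
$$\sqrt\epsilon\le g\le1/\sqrt\epsilon\quad\text{for some }\epsilon>0. \tag{1}$$
They raise three questions: whether the bounds extend to models such as the linear-Gaussian one, whether they extend to other resampling schemes, and whether the constants can be made free of $\epsilon$.

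Later work concerns a fixed number of leaves as $N\to\infty$. Koskela et al. (2020) and Brown et al. (2021, 2023) obtain Kingman's coalescent in the limit, under conditions verified for strongly mixing models. Koskela et al. (2024) correct these arguments, following a counterexample of Rubenthaler. Brown et al. (2023) suggest that $d_T$ should be of order $N$ for the whole population. For equal weights this is classical (Möhle 2004).

We answer the three questions for the whole tree and finite $N$, under conditions on $f$, and we remove the logarithm from the bound on $d_T$. We also show that a condition on $f$ cannot be avoided: under (1) alone the bounds of JMR are false, and even a bound of order $N^2$ fails.

Section 2 describes the schemes covered. Section 3 states the results and proves the bounds. Section 4 treats Gaussian models and constructs the counterexample.

## 2 Algorithms

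Let $\mathcal F_t$ be generated by the algorithm up to time $t$, and let $o_t^j=\#\{i:a_t^i=j\}$ be the offspring counts.

**Assumption 1.** The law of $a_t^{1:N}$ given $\mathcal F_{t-1}$ depends only on $t$ and $x_{t-1}^{1:N}$. It is exchangeable, and it is unbiased: $\mathbb P(a_t^i=j\mid\mathcal F_{t-1})=w_{t-1}^j$.

Exchangeability is the standing assumption of Brown et al. (2021). Any unbiased scheme acquires it when its output is shuffled uniformly, so stratified, systematic and residual resampling are included in this form. The shuffle does not change the law of $(K_k)$ if the scheme ignores particle labels, as multinomial, residual and sorted schemes do. No variance bound or negative dependence is required. The data structure of JMR applies to all these schemes and holds $n_T$ nodes at time $T$.

## 3 Size of the ancestry tree

### 3.1 Results

Let $V:\mathcal X\to[0,\infty)$ be measurable and write $\mathcal X_v=\{V\le v\}$.

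**Assumption 2.** There are $\rho\in(0,1)$ and $b\ge0$ such that $\mu(e^V)\le e^b$ and
$$\int f(x'\mid x)e^{V(x')}dx'\le e^{\rho V(x)+b}\quad\text{for all }x.$$
For each $v$, the density $f$ is bounded above and away from zero on $\mathcal X_v\times\mathcal X_v$.

**Assumption 3.** There are $\kappa\in(0,1-\rho)$, $B\ge0$, $v_0\ge0$ and numbers $\psi_t\ge0$ such that, for $1\le t\le T$:

- (a) $e^{-BV(x)-\psi_t}\le G_t(x)\le1$ for all $x$;
- (b) $G_t(x)\le e^{\kappa V(x)+\psi_t}G_t(z)$ whenever $\rho V(x)>(\rho+\kappa)V(z)+\psi_t$;
- (c) either resampling is multinomial, or $\iint_{\mathcal X_{v_0}^2}|G_t(x)-G_t(z)|\,dx\,dz\ge e^{-\psi_t}$.

Multiplicative drift conditions were used for particle filters by Whiteley (2013). Condition (b) stops the likelihood from pushing particles outwards. It follows from (a) when $B\le\kappa$, and it plays the role of the monotonicity condition in Del Moral, Gerber and Jasra (2026, Definition 3.1). Condition (c) excludes constant weights, under which systematic resampling merges nothing.

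Fix $\Lambda\ge0$. The data enter the bounds only through
$$\Gamma_T=\max_{0\le m\le T}\sum_{t=T-m+1}^T(\psi_t-\Lambda).$$
This is zero if all $\psi_t\le\Lambda$. For the Gaussian models of Section 4.1 its mean is bounded in $T$.

**Theorem 1.** *Under Assumptions 1–3,*
$$\mathbb E[d_T]\le\Delta_1\big(N+\Gamma_T\sqrt N\big).$$

**Theorem 2.** *Under Assumptions 1–3,*
$$\mathbb E[n_T]\le T+\Delta_2N(\log N+\Gamma_T).$$

The constants depend only on $f,V,\rho,b,\kappa,B,v_0$ and $\Lambda$. They do not depend on $N$, $T$, the data or the scheme.

When $f$ mixes globally, we can describe the tree from both sides with no assumption on $g$ beyond positivity. Define
$$r_t=\frac1N\#\{j:o_t^j=0\},\qquad q_t=\frac1N\sum_jo_t^j(o_t^j-1),$$
and let $R_k$ and $Q_k$ be their sums over $T-k<t\le T$.

**Theorem 3.** *Let Assumption 1 hold. Suppose that $f>0$ and that, for some $\delta\in(0,1]$,*
$$f(x'\mid x)f(z'\mid z)\ge\delta f(z'\mid x)f(x'\mid z)\quad\text{for all }x,x',z,z'.$$
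*Then, for $0\le k\le T$,*
$$\frac N{1+\delta^{-2}Q_k}\le\mathbb E[K_k\mid o_{1:T}]\le1+\frac N{1+\delta^2R_k/2},\qquad
\mathbb P(K_k=1\mid o_{1:T})\le\frac{\delta^{-2}Q_k}{N-1}.$$
*For multinomial resampling and any positive likelihood,*
$$\mathbb E[d_T]\le8+16\delta^{-2}N,\qquad\mathbb E[n_T]\le T+4N+8\delta^{-2}N\log N .$$

The last two bounds are the $\epsilon$-free bounds sought by JMR. If offspring counts are at most $M$, then $q_t\le Mr_t$. The expected number of ancestors is then of order $1+N/(1+R_k)$ whatever the scheme, so it is determined by how many particles have been discarded.

Theorem 3 also shows that the orders in Theorems 1 and 2 are optimal. Under (1), $\mathbb E[q_t]$ is bounded for multinomial, stratified and systematic resampling. For $T\ge N$ and $N$ large, Jensen's inequality and summation over $k$ then give $\mathbb E[d_T]\ge cN$ and $\mathbb E[n_T]\ge T+cN\log N$, with $c>0$.

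**Theorem 4.** *For every $\eta>0$ there are a model on a countable space satisfying (1), an observation sequence and horizons $T_N$ such that, with multinomial resampling,*
$$\mathbb P\big(d_{T_N}\ge N^{13/6-\eta}\big)\longrightarrow1\quad\text{as }N\to\infty .$$

The model does not depend on $N$. Since $n_T\ge T+d_T$, this contradicts both theorems of JMR as stated. The difficulty lies in their comparison of two ancestor maps. Having a larger image is not preserved under composition, and when weights are inherited, a map is not independent of the surviving set to which it is applied.

### 3.2 From ancestor indices to random matchings

Like Koskela et al. (2024), we condition on all particle positions. We also condition on the offspring counts, which removes the resampling scheme from the problem.

**Lemma 1.** *Let $\pi$ be a random bijection from $m$ children to $m$ slots, with probability proportional to $\prod_i\varphi(i,\pi(i))$. Suppose $\varphi>0$ and $\varphi(i,s)\varphi(j,s')\ge\delta\varphi(i,s')\varphi(j,s)$ for all $i,j,s,s'$. Then, for $i\ne j$ and $s\ne s'$,*
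$$\frac{\delta^2}{m(m-1)}\le\mathbb P(\pi(i)=s,\ \pi(j)=s')\le\frac{\delta^{-2}}{m(m-1)} .$$

*Proof.* Exchanging two slots $s,s'$ maps $\{\pi(i)=s'\}$ bijectively onto $\{\pi(i)=s\}$, and multiplies each probability by a factor in $[\delta,1/\delta]$. Hence $\delta/m\le\mathbb P(\pi(i)=s)\le1/(\delta m)$. Given $\pi(i)=s$, the rest of $\pi$ has a law of the same form. ∎

Fix $v$. Call a particle at time $t$ *regular* if it and its parent both lie in $\mathcal X_v$. Let $I_t$ be the set of regular particles, and let $\Xi_t$ be $|I_t|$ minus the number of their distinct parents. Let $\mathcal H$ be generated by all positions, all offspring counts, all the sets $I_t$, and the parents of all irregular particles.

By exchangeability, the joint density of the algorithm depends on $a_t$ only through $o_t$ and the factor $\prod_if(x_t^i\mid x_{t-1}^{a_t^i})$. Give each parent one slot per regular child. Every assignment of $I_t$ to these slots is compatible with $\mathcal H$, because all the children and parents involved lie in $\mathcal X_v$. Given $\mathcal H$, the assignments at different times are therefore independent and distributed as in Lemma 1, with $\delta=(\inf f/\sup f)^2$ computed on $\mathcal X_v^2$.

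We can form at least $\Xi_t/2$ disjoint pairs of slots with a common parent. The difference $|S_t|-|S_{t-1}|$ is at least the number of these pairs filled by two members of $S_t$. With $\mathcal B_t=\mathcal H\vee\sigma(a_{t+1},\dots,a_T)$ and $j=|S_t\cap I_t|$, Lemma 1 gives
$$\mathbb E\big[|S_{t-1}|\,\big|\,\mathcal B_t\big]\le|S_t|-\frac{\delta^2\,\Xi_t}{2N^2}\,j(j-1). \tag{2}$$

As in JMR, we iterate such bounds with Jensen's inequality. We shall use the elementary implication, valid for $m,m'\in[1,N]$ and $0\le\lambda\le1/(2N)$,
$$m'\le m-\lambda m(m-1)\ \Longrightarrow\ 1-\frac1{m'}\le e^{-\lambda}\Big(1-\frac1m\Big). \tag{3}$$
It follows from $1/m'\ge(1+\lambda(m-1))/m$.

*Proof of Theorem 3.* Declare every particle regular, so that $\Xi_t=Nr_t$ and Lemma 1 applies with the given $\delta$. By (2), Jensen's inequality and (3),
$$\mathbb E[K_k\mid\mathcal H]\le\frac1{1-(1-1/N)z_k},\qquad z_k=e^{-\delta^2R_k/(2N)}. \tag{4}$$
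The stated upper bound follows from $e^x\ge1+x$.

By Lemma 1, two given particles at time $t$ are siblings with conditional probability at most $\delta^{-2}q_t/(N-1)$. Two given leaves thus merge within $k$ steps with conditional probability at most $\delta^{-2}Q_k/(N-1)$. This bounds $\mathbb P(K_k=1\mid\mathcal H)$. It also shows that the squared sizes of the $K_k$ families of leaves have a sum with conditional mean at most $N(1+\delta^{-2}Q_k)$. That sum is at least $N^2/K_k$, and Jensen's inequality gives the lower bound.

For multinomial resampling, convexity gives $\mathbb E[r_t\mid\mathcal F_{t-1}]\ge(1-1/N)^N\ge1/4$. Since $0\le r_t\le1$, for $\theta>0$ we obtain
$$\sum_k\mathbb E\,e^{-\theta R_k}\le\sum_{k\ge0}\Big(1-\frac{1-e^{-\theta}}4\Big)^k\le4\Big(1+\frac1\theta\Big).$$
By (4), $\mathbb P(K_k>1\mid\mathcal H)\le\min\{1,z_k/(1-z_k)\}\le2z_k$, which gives the bound on $d_T$. Expanding (4) as a geometric series gives
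$$\mathbb E[n_T]-T-1\le\sum_{j\ge1}4\Big(1-\frac1N\Big)^j\Big(1+\frac{2N}{j\delta^2}\Big)=4(N-1)+8\delta^{-2}N\log N.\qquad∎$$

### 3.3 Doubling the lag

We now work under Assumptions 1–3. To use (2), most surviving lineages must be regular. Tightness of the particle cloud does not ensure this, because the survivors may be a small and atypical part of it. We therefore control all branches at once.

Let $k_0$ be the least power of two with $k_0\ge\max(2,\Gamma_T,\log N)$. The following lemma is proved in Appendix A.

**Lemma 2.** *There are constants $\alpha\in(0,1)$, $A$ and $v_2$ with the following property. Let $v\ge v_2$, let $k\ge k_0$ be even with $2k\le T$, and put $J=\{T-2k+1,\dots,T-k\}$. With probability at least $1-3e^{-\alpha k}$:*

- *(a) along every branch, the sum of $V$ over times $T-2k,\dots,T$ is at most $Ak$;*
- *(b) $\Xi_t\ge\alpha N$ for at least $\alpha k$ times $t\in J$.*

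Set $u_k=\mathbb E[K_k]-1$ for $k\le T$ and $u_k=0$ for $k>T$. Put $U_k=ku_k$.

**Lemma 3.** *There are constants $c,C>0$ such that, for all even $k\ge k_0$,*
$$U_{2k}\le\tfrac12U_k+CNe^{-ck/N}. \tag{5}$$

*Proof.* We may assume $2k\le T$. Take $v=\max(v_2,48A/\alpha)$. Call step $t$ *active* if $\Xi_t\ge\alpha N$ and $|S_t\cap I_t|\ge\frac23|S_t|$. This event belongs to $\mathcal B_t$.

An integer $j\ge2K/3$ satisfies $j(j-1)\ge K(K-1)/3$ for every integer $K\ge1$. At an active step, (2) therefore gives
$$\mathbb E\big[|S_{t-1}|\,\big|\,\mathcal B_t\big]\le\phi(|S_t|),\qquad\phi(K)=K-\lambda K(K-1),\qquad\lambda=\frac{\delta^2\alpha}{6N}.$$
The function $\phi$ is increasing and concave on $[1,N]$, and $\phi(1)=1$.

Going backwards from $T$, let $Z_n=|S_{t-1}|$ if $t$ is the $n$th active step, and let $Z_n=1$ if there is no such step. Put $Z_0=N$. The number of lineages never increases backwards in time, so $\mathbb E Z_{n+1}\le\mathbb E\phi(Z_n)\le\phi(\mathbb EZ_n)$. By (3),
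$$\mathbb EZ_n-1\le(e^{\lambda n}-1)^{-1}. \tag{6}$$

Suppose that (a) and (b) hold and that $K_{2k}-1>(K_k-1)/4$. Then $|S_t|\ge K_k/4$ throughout $J$. Choose one branch through each member of $S_{T-k}$. These $K_k$ branches cover every $S_t$ with $t\in J$. By (a), each has at most $2Ak/v$ irregular particles at times in $J$. Hence
$$\sum_{t\in J}|S_t\setminus I_t|\le2AkK_k/v .$$
A step with $|S_t\setminus I_t|>|S_t|/3$ contributes more than $K_k/12$ to this sum. There are thus at most $24Ak/v\le\alpha k/2$ such steps. By (b), $J$ contains at least $n=\lceil\alpha k/2\rceil$ active steps, and so $K_{2k}\le Z_n$.

Combining the cases and using (6),
$$u_{2k}\le\tfrac14u_k+(e^{\lambda\alpha k/2}-1)^{-1}+3Ne^{-\alpha k}.$$
Multiply by $2k$, and use $x/(e^x-1)\le e^{-x/2}$ and $ke^{-\alpha k}=O(e^{-\alpha k/2})$. ∎

Let $k_*\ge k_0$ be a power of two. Since $u_k$ is non-increasing, summing (5) gives
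$$\sum_{k\ge k_*}u_k\le\sum_{j\ge0}U_{2^jk_*}\le2U_{k_*}+2CN\sum_{j\ge0}e^{-c2^jk_*/N}. \tag{7}$$

### 3.4 Distance to the common ancestor

We prove Theorem 1. Iterating (5) from $U_{k_0}\le Nk_0$ gives $U_k\le Nk_0^2/k+2CN$ for powers of two $k\ge k_0$. Let $k_*$ be the least power of two with $k_*\ge\max(N,k_0\sqrt N)$. Then $U_{k_*}\le k_0\sqrt N+2CN$, and the last series in (7) is bounded by a constant. Since $\mathbb P(K_k>1)\le u_k$,
$$\mathbb E[d_T]\le k_*+\sum_{k\ge k_*}u_k=O(N+k_0\sqrt N)=O(N+\Gamma_T\sqrt N).\qquad∎$$

### 3.5 Number of nodes

For Theorem 2, take $k_*=k_0$ in (7). The last series is then $O(\log N)$, so
$$\mathbb E[n_T]=T+1+\sum_ku_k\le T+1+3Nk_0+O(N\log N).$$
Finally, $k_0=O(\log N+\Gamma_T)$. ∎

## 4 Examples

### 4.1 Gaussian models

On $\mathbb R^d$, let $X_0$ be Gaussian and
$$X_t=h(X_{t-1})+\xi_t,\qquad Y_t=HX_t+\zeta_t .$$
The noises are independent, $\xi_t\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and $\zeta_t\sim\mathcal N(0,I)$. Suppose that $H$ is injective and that $|Hh(x)|\le\ell|Hx|+\ell'$ with $\ell<1$. After rescaling the observations, this includes every non-degenerate stationary scalar linear-Gaussian model, at any signal-to-noise ratio.

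**Corollary 1.** *If the observations are bounded, or are drawn from the model and averaged over, then $\mathbb E[d_T]=O(N)$ and $\mathbb E[n_T]\le T+O(N\log N)$, uniformly over $T$ and over all schemes satisfying Assumption 1.*

*Proof.* Take $\rho\in(\ell^2,1)$ and $V(x)=\theta|Hx|^2$. We have $|H(h(x)+\xi)|^2\le\rho|Hx|^2+O(1+|\xi|^2)$, so Assumption 2 holds for small $\theta>0$.

Take $G_t(x)=e^{-|y_t-Hx|^2/2}$, any $\kappa\in(0,1-\rho)$, and $\psi_t=C(1+|y_t|^2)$ with $C$ large. Assumption 3(a) holds with $B=1/\theta$. If $G_t(x)>G_t(z)$, then $|Hx|\le|Hz|+2|y_t|$, and hence $\rho V(x)\le(\rho+\kappa)V(z)+\psi_t$. This proves (b).

For (c), on $\mathcal X_1$ we have
$$|G_t(x)-G_t(z)|\ge e^{-|y_t|^2-1/\theta}\,|\log G_t(x)-\log G_t(z)| .$$
The map $P\mapsto\iint_{\mathcal X_1^2}|P(x)-P(z)|\,dx\,dz$ is a norm on quadratic polynomials modulo constants. The quadratic part of $\log G_t$ is non-zero and independent of $y_t$, so this norm of $\log G_t$ is bounded below.

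For bounded data, choose $\Lambda$ so that $\Gamma_T=0$. For data from the model, iterating the drift inequality gives
$$\mathbb E\exp\Big\{(1-\rho)\sum_{t=T-m+1}^TV(X_t)\Big\}\le e^{bm+b/(1-\rho)} .$$
Since $\psi_t=O(1+V(X_t)+|\zeta_t|^2)$, there are $\theta',C'>0$ with $\mathbb E\exp\{\theta'\sum_{t=T-m+1}^T\psi_t\}\le e^{C'm}$. With $\Lambda=(C'+1)/\theta'$ we get $\mathbb Ee^{\theta'\Gamma_T}\le\sum_{m\ge0}e^{-m}$. ∎

With multinomial resampling, Assumption 3 also holds whenever (a) holds with $B\le\kappa$. This covers stable linear dynamics with non-degenerate Gaussian noise, observed partially through Student or Laplace noise, or through any likelihood satisfying (1).

### 4.2 A tree of more than quadratic depth

We prove Theorem 4. Each particle carries an inherited colour, 0 or 1. We build weights that tend to favour the rarer colour, although each weight depends only on the particle's own state. Colour frequencies are detected through the extinction of small subpopulations. Such an extinction can fail to occur, and the construction is arranged to survive this with high probability.

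Choose $\tau<\min(\eta/5,1/100)$, then $\sigma>0$ much smaller than $\tau$, and then $\beta>0$ sufficiently small in terms of $\sigma$. Put $n=\lceil\beta\log N\rceil$. We write $Z\approx N^c$ for $Z=N^{c+O(\sigma)}$, with an absolute implied constant and $N$ large.

**The model.** The *type* of a particle is its colour together with a role I, II, III or F. Types are inherited unless stated otherwise. A *pulse* with exponents $\omega$ consists of $n$ steps with weights $N^{\omega/n}$, followed by $n$ steps with weights $N^{-\omega/n}$. A *round* has five stages.

1. *Split.* Particles of colour 0 draw a uniform role in {I, II, III, F}. Particles of colour 1 draw one in {I, II, III}.
2. *Pulses.* Apply pulses 0 to 3 of the table.
3. *Elimination.* Apply $n$ steps with weights $N^{\omega/n}$, using the last row.
4. *Correction.* For one step, colour 1 has weight 1. Colour 0 has weight $e^{-2}$ in role II and $e^2$ otherwise.
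5. *Rest.* Apply $\lfloor N^{1-7\sigma}\rfloor$ steps with equal weights.

| | $\omega_{\rm I}$ | $\omega_{\rm II}$ | $\omega_{\rm III}$ | $\omega_{\rm F}$ |
|---|---|---|---|---|
| pulse 0 | $0$ | $0$ | $0$ | $-1+\sigma$ |
| pulse 1 | $-\frac13-\tau$ | $0$ | $0$ | $1-\tau$ |
| pulse 2 | $\frac12+\tau$ | $-1+\tau$ | $0$ | $-1+\tau$ |
| pulse 3 | $\frac23-\tau$ | $\frac76-2\tau$ | $0$ | $\frac{13}6-3\tau$ |
| elimination | $10$ | $5$ | $15$ | $0$ |

Block $N$ starts by redrawing each colour with a fair coin, and then runs $\lfloor N^{7/6-4\tau}\rfloor$ rounds. Concatenate the blocks for $N=2,3,\dots$, and let $T_N$ be the end of block $N$. Including the time in the state gives one homogeneous chain on a countable space.

All weights lie in $[1/M,M]$ with $M=e^{15/\beta}$. Let $Y_t\in\{0,1\}$, let $g(1\mid x)$ be the weight of $x$ divided by $2M$, and observe $y_t=1$ at all times. Then (1) holds. For large $N$, block $N$ has length at least $N^{13/6-\eta}$. It therefore suffices to show that both colours survive this block with probability tending to one.

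**One pulse.** Let $Z_t^x$ count the particles of type $x$ after $t$ steps of a pulse, and let $m_t^x$ be its conditional mean given the previous generation. Define the *luck* $L_t^x=\prod_{s=1}^tZ_s^x/m_s^x$, set to zero after extinction. It is a martingale of mean one, and
$$Z_t^x=\nu_t^xL_t^x,\qquad\nu_t^x=\frac{Z_0^xN^{\theta_t\omega_x}}{\Pi_t},\qquad\Pi_t=\frac1N\sum_zZ_0^zN^{\theta_t\omega_z}L_{t-1}^z . \tag{8}$$
Here $\theta_t=\min(t,2n-t)/n$, and $\Pi_t$ is the product of the mean weights in the first $t$ steps, with $\Pi_0=1$. In particular, final counts are proportional to $Z_0^xL_{2n}^x$. Also, $\nu_t^x$ does not decrease while $x$ has the largest weight among the types present. The next lemma is proved in Appendix B.

**Lemma 4.** *For each pulse there is an event $\mathcal E$ of probability $1-O(N^{-3})$ with the following properties.*

*(i) On $\mathcal E$, $L_t^x=1+o(1)$ if $\nu_s^x\ge2N^{\sigma/2}$ for all $s\le t$.*

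*Suppose further that the types present have $Z_0^x\approx N^{c_x}$ with $c_x\in[\frac12,1]$, and that some type with the largest exponent $\omega^*$ among them has $c_x=1$. Put $p_x=c_x+\omega_x-\omega^*$. Suppose that each type present either has $p_x\ge\tau$ or is* exposed, *meaning that it has the smallest exponent present and $p_x\le\sigma$.*

*(ii) The probability that $\mathcal E$ holds and an exposed type $x$ is alive at step $n$ is at most $N^{p_x+O(\sigma)}$.*

*(iii) Suppose $\mathcal E$ holds, and either no exposed type is alive at step $n$, or all $c_x=1$ and all $p_x\ge-\frac12$. Then unexposed types have luck $1+o(1)$ throughout. Each exposed type ends extinct or with luck $\approx N^{-p_x}$.*

**One round.** Let $D$ be the log-odds of colour 0 at the start of a round, and assume
$$-3\sigma\log N\le D\le\sigma\log N. \tag{9}$$
We count the complements of the events $\mathcal E$, and the other exceptional events below, as *failures*.

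By Chernoff's bound, outside probability $O(N^{-3})$ the split gives each of the seven types $1+o(1)$ times its expected count. Thus all $c_x=1$. In pulse 0 only F is exposed, with $p_{\rm F}=\sigma$. After that pulse, F is extinct or has $\approx N$ particles.

In the first half of pulse 0, all weights are at most one and roles I–III have luck $1+o(1)$. So (8) gives $\frac12\le\Pi_t\le1$ for $t\le n$. This has two consequences.

- If $D\ge0$, then $\nu_t^{\rm F}\ge N^\sigma/9$ throughout, and F survives by (i).
- If $D\le-2\sigma\log N$, then $\nu_n^{\rm F}\le N^{-\sigma}$. By Markov's inequality for the luck, F survives without failure with probability at most $N^{-\sigma}$.

We now apply Lemma 4 to pulses 1–3. A role survives if at least one of its types does. All types not listed as exposed have $p_x\ge\tau$, as can be read from the table.

*Case 1: F is extinct.* Pulse 1 exposes nothing. Pulse 2 exposes II, with $p=-\frac12$.

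- (1a) Role II dies. Pulse 3 exposes nothing, and roles I and III remain.
- (1b) Role II survives, which has probability at most $N^{-1/2+O(\sigma)}$. Now $c_{\rm II}=1$ and $c_{\rm I}=c_{\rm III}=\frac12$. In pulse 3, $p_{\rm I}=\tau$ and III is exposed with $p=-\frac23+2\tau$. Declare failure if III is alive at step $n$. Otherwise I and II remain.

*Case 2: F survives.* Pulse 1 exposes I, with $p=-\frac13$.

- (2a) Role I dies. Pulse 2 exposes nothing. In pulse 3, $p_{\rm II}=\tau$ and III is exposed with $p=-\frac76+3\tau$. Declare failure if III is alive at step $n$. Otherwise II and F remain.
- (2b) Role I survives, which has probability at most $N^{-1/3+O(\sigma)}$. Now $c_{\rm I}=1$ and the other roles have $c=\frac23$. Pulse 2 exposes II and F, with $p=-\frac56$. Declare failure if either is alive at step $n$. Otherwise $p_{\rm III}=\tau$ in pulse 3, and I and III remain.

Since $\frac12+\frac23=\frac13+\frac56=\frac76$, the total failure probability is at most $N^{-7/6+3\tau+O(\sigma)}$.

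Call the remaining role with the largest elimination exponent the *winner*. In the four cases it is III, I, II and III respectively. In each case the winner was never exposed. It therefore contains both colours, in the ratio $(\frac34+o(1))e^D$, and each has at least $N^{1/2-O(\sigma)}$ particles.

Elimination is the first half of a pulse, so (i) shows that the winner's two types keep luck $1+o(1)$. By (8), any other type needs luck at least $N^3/2$ to survive elimination. This has probability $O(N^{-3})$.

Outside probability $O(N^{-3})$, the correction changes the log-odds by $\pm2+o(1)$. During the rest, the colour frequency is a martingale driven by at most $N^{2-7\sigma}$ draws, each of influence at most $1/N$. By the Azuma–Hoeffding inequality it moves by at most $N^{-3\sigma}/\log N$, again outside probability $O(N^{-3})$. This changes the log-odds by $o(1)$.

A round without failure thus changes $D$ by an amount in $[-3,-1]$ in case (2a), and in $[1,3]$ otherwise. Call it *outward* if it moves up from $D\ge0$ or down from $D\le-2\sigma\log N$. By the estimates above, an outward round has conditional probability at most $N^{-\sigma}$.

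**The whole block.** Initially $|D|\le1$ with probability tending to one. The probability of a failure while (9) holds is at most $N^{-\tau+O(\sigma)}$, which tends to zero.

To leave the interval (9) without failure, $D$ needs a run of $j\ge\frac14\sigma\log N$ consecutive rounds with net outward displacement, all starting from $D\ge0$ or all from $D\le-2\sigma\log N$. At least $j/4$ of these rounds must be outward. A union bound gives probability at most
$$2N^{7/6}\sum_{j\ge\sigma\log N/4}2^jN^{-\sigma j/4}\longrightarrow0 .$$
Hence both colours survive the block with probability tending to one. ∎

## 5 Conclusion

Under drift and local mixing conditions, a particle filter stores $T+O(N\log N)$ nodes and its branches merge within $O(N)$ generations, for every exchangeable unbiased resampling scheme. Without a condition on the transition, the depth can exceed $N^2$ by a power of $N$.

We have not determined the worst-case exponent. The positive results do not cover stratified or systematic resampling with particles kept in parental order, degenerate transitions, or all partially observed linear-Gaussian models.

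## Appendix A: Proof of Lemma 2

Put $\gamma=\rho+\kappa<1$, $b'=b+\log2$ and $s=T-2k$, and set $\psi_t=0$ for $t\le0$. Define
$$W_t=\log\Big(\frac1N\sum_ie^{V(x_t^i)}\Big),\qquad\bar G_t=\frac1N\sum_iG_t(x_t^i).$$

**The particle cloud.** Assumption 3(b) gives, for all $x,z$,
$$G_t(x)e^{\rho V(x)}\le e^{\psi_t}\big\{G_t(z)e^{\gamma V(x)}+G_t(x)e^{\gamma V(z)}\big\}.$$
Average $x$ and $z$ over the particles, and use Jensen's inequality. Together with unbiasedness and Assumption 2, this yields
$$\sum_iw_t^ie^{\rho V(x_t^i)}\le2e^{\psi_t+\gamma W_t},\qquad\mathbb E[e^{W_{t+1}}\mid\mathcal F_t]\le e^{b'+\psi_t+\gamma W_t}. \tag{10}$$

For $j\ge0$ we have $\sum_{t=s-j}^T\psi_t\le\Lambda(2k+j+1)+\Gamma_T$, and $\Gamma_T\le k$. Iterating (10) with Jensen's inequality gives
$$\log\mathbb Ee^{W_s}\le\frac{b'}{1-\gamma}+\sum_{j\ge1}\gamma^{j-1}\psi_{s-j}=O(k). \tag{11}$$
By (10), the process $\exp\{W_s+\sum_{u=s}^{t-1}(W_{u+1}-\gamma W_u-b'-\psi_u)\}$, $t\ge s$, is a supermartingale. Its exponent at time $T$ is at least $(1-\gamma)\sum_{t=s}^TW_t-O(k)$. By Markov's inequality there is a constant $A_1>0$ such that, with probability at least $1-e^{-k}$,
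$$\sum_{t=s}^T(W_t+\psi_t)\le A_1k. \tag{12}$$

**Part (a).** We use the unnormalised path estimator (Del Moral 2004). Let $x_{u,t}^i$ be the ancestor at time $u$ of $x_t^i$, and set
$$M_t=\Big(\prod_{u=s}^{t-1}e^{-b}\bar G_u\Big)\frac1N\sum_i\exp\Big\{V(x_t^i)+(1-\rho)\sum_{u=s}^{t-1}V(x_{u,t}^i)\Big\}.$$
Unbiasedness, the drift inequality and $\bar G_tw_t^i\le1/N$ show that $M_t$ is a supermartingale. By (11), $M_T\le e^{O(k)}$ with probability at least $1-e^{-k}$.

Assumption 3(a) and Jensen's inequality give $-\log\bar G_u\le BW_u+\psi_u$. When (12) also holds, every branch therefore satisfies
$$(1-\rho)\sum_{u=s}^TV(x_{u,T}^i)\le\log N+O(k)=O(k).$$

**Part (b).** Consider the $k/2$ times $t=s+2,s+4,\dots,s+k$. Call $t$ *calm* if $W_{t-2}+\psi_{t-2}+\psi_{t-1}\le4A_1$. This event belongs to $\mathcal F_{t-2}$. On (12), at least $k/4$ of these times are calm.

We first show that $\mathbb E[r_t\mid\mathcal F_{t-2}]\ge4\alpha_1$ at calm times, for a constant $\alpha_1>0$. For multinomial resampling this was shown in Section 3.2. Otherwise write $G^i=G_{t-1}(x_{t-1}^i)$. Unbiasedness gives $\mathbb P(o_t^i=0\mid\mathcal F_{t-1})\ge(1-Nw_{t-1}^i)_+$. Since $\bar G_{t-1}\le1$,
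$$\mathbb E[r_t\mid\mathcal F_{t-1}]\ge\frac1{2N}\sum_i|G^i-\bar G_{t-1}|\ge\frac1{4N(N-1)}\sum_{i\ne j}|G^i-G^j|.$$
Choose $v_1\ge v_0$ with $2e^{4A_1-\rho v_1}\le1/4$. By (10), the parents of $x_{t-1}^i$ and $x_{t-1}^j$ both lie in $\mathcal X_{v_1}$ with conditional probability at least $1/2$. Given the parents, the two particles are independent. Assumption 3(c) now gives
$$\mathbb E[r_t\mid\mathcal F_{t-2}]\ge\tfrac18\Big(\inf_{\mathcal X_{v_1}^2}f\Big)^2e^{-4A_1}.$$

Next, by (10) and Markov's inequality, a given particle at time $t$ is irregular with probability at most $2(e^{b-v}+e^{-\rho v})e^{\psi_{t-1}+\gamma W_{t-1}}$ given $\mathcal F_{t-1}$. Apply (10) once more. At a calm time, the probability given $\mathcal F_{t-2}$ is then at most $2\alpha_1$, provided $v$ is at least some constant $v_2$.

There are $N(1-r_t)$ parents in all, so $\Xi_t\ge Nr_t-(N-|I_t|)$. At a calm time it follows that $\mathbb E[\Xi_t/N\mid\mathcal F_{t-2}]\ge2\alpha_1$. Since $\Xi_t\le N$,
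$$\mathbb P(\Xi_t\ge\alpha_1N\mid\mathcal F_{t-2})\ge\alpha_1 .$$

Let $P$ count the calm times, and let $P'$ count those with $\Xi_t\ge\alpha_1N$. Successive conditioning gives $\mathbb Ee^{\alpha_1P/2-P'}\le1$. Hence
$$\mathbb P(P\ge k/4,\ P'<\alpha_1k/16)\le e^{-\alpha_1k/16}.$$
Take $\alpha=\alpha_1/16$ and add the three exceptional probabilities. ∎

## Appendix B: Proof of Lemma 4

Let $\mathcal E$ be the event that, for all types and all $s\le t\le2n$:

- (E1) $Z_t\le2\max(m_t,\log^2N)$, and $|Z_t/m_t-1|\le N^{-\sigma/8}$ whenever $m_t\ge N^{\sigma/2}$;
- (E2) $L_t\ge N^{-\sigma}L_s$ whenever $Z_t\ge1$.

Each count is conditionally binomial, so (E1) fails with probability $O(N^{-3})$ by Chernoff's bound.

For (E2), a binomial variable $Z$ with mean $m$ satisfies $\mathbb E[1/((Z+1)\cdots(Z+j))]\le m^{-j}$. Hence $\mathbb E[(m/Z)^j;Z\ge1]\le(j+1)!$. Successive conditioning and Markov's inequality give
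$$\mathbb P(Z_t\ge1,\ L_t<N^{-\sigma}L_s)\le((j+1)!)^{2n}N^{-\sigma j}.$$
Take $j=\lceil5/\sigma\rceil$, and take $\beta$ so small that $((j+1)!)^{2n}\le N^\sigma$ for large $N$. A union bound shows that $\mathbb P(\mathcal E)=1-O(N^{-3})$.

We now work on $\mathcal E$. Since $m_t=\nu_tL_{t-1}$ and $n=O(\log N)$, part (i) follows from (E1) by induction on $t$.

Condition (E1) also gives $L_t\le2\max(L_{t-1},\log^2N/\nu_t)$, and $4^n\le N^\sigma$. In the other direction, a type alive at time $s$ has $L_s\ge1/\nu_s$. With (E2), every type alive at time $t$ therefore satisfies
$$L_t=N^{O(\sigma)}\max\Big(1,\ \max_{s\le t}1/\nu_s\Big). \tag{13}$$

During the first half of the pulse, the type with exponent $\omega^*$ and $c=1$ has the largest weight. By (i), it keeps luck $1+o(1)$ and $\approx N$ particles. Thus (8) gives
$$\Pi_t\approx N^{\theta_t\omega^*},\qquad\nu_t^x\approx N^{c_x+\theta_t(\omega_x-\omega^*)}\qquad(t\le n).$$
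Unexposed types keep luck $1+o(1)$, by (i). An exposed type alive at step $n$ has $L_n^x\ge N^{-p_x-O(\sigma)}$, and Markov's inequality proves (ii).

During the second half, exposed types have the largest weight, so their $\nu_t$ does not decrease. By (13), their luck is $\approx N^{-p_x}$ as long as they are alive.

It remains to show, by induction on $t>n$, that each unexposed type $x$ keeps luck $1+o(1)$. Consider the terms of the sum defining $\Pi_t$ in (8).

- An unexposed type contributes at most $N^{\theta_t\omega^*+O(\sigma)}$, by the induction hypothesis.
- A living exposed type $z$ can occur only when all $c=1$ and $p_z\ge-\frac12$. Since $\omega_z\le\omega_x$, it contributes at most $N^{\theta_t\omega_x+1/2+O(\sigma)}$.

Hence $\nu_t^x\ge N^{\min(p_x,1/2)-O(\sigma)}\ge N^{\tau-O(\sigma)}$, and (i) completes the induction. ∎
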